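# What the Bi-clustering SDP Finds in Noise: Exact Value and an All-or-Nothing Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to block bi-clustering maximizes the surrogate $\operatorname{Tr}(X^\top UXV)$ over semidefinite relaxations of the row and column membership matrices. We ask what this program finds in pure noise, and how strong a true checkerboard must be to displace it. We consider $n\times n$ Gaussian data with $K$ equal clusters on each side, where $K$ lies between polylogarithmic and $\sqrt n$. On pure noise, the optimal value is $(4(\sqrt2-1)+o(1))\sigma^2n\sqrt K$, and an explicit pair of matrices attains it. If the squared separation of the clusters exceeds $8(\sqrt2-1)\sigma^2\sqrt K$, the true membership matrices are the unique maximizer, for every pattern of block means. The constant is sharp. Just below it, for equidistant clusters, every maximizer is asymptotically orthogonal to the truth, although the truth remains a fixed point of the alternating algorithm down to $2\sigma^2\sqrt K$.

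## 1 Introduction

Block bi-clustering partitions the rows and columns of a data matrix $X$ so that its mean is constant on each block. Anonymous (n.d.) encodes the two partitions by membership matrices $U$ and $V$ and relaxes each to the feasible set of the $K$-means semidefinite program (SDP) of Peng & Wei (2007). The surrogate $F(U,V)=\operatorname{Tr}(X^\top UXV)$ is then maximized by solving alternately for $U$ and $V$.

The surrogate is derived from least squares by assuming $U^2=U$ and $V^2=V$, and these constraints are then dropped. Each matrix is therefore free to adapt to the noise that the other lets through. How much can the two gain together in this way, and when does that outweigh a real checkerboard?

For the one-sided Peng–Wei SDP, sharp recovery constants are known for at most logarithmically many clusters (X. Chen & Yang, 2021; J. Chen & Yang, 2026). For larger $K$, the guarantee of Giraud & Verzelen (2019) requires squared separation $\Delta^2\gtrsim\sigma^2K$ on square data. For diagonal checkerboards in our range of $K$, Chen & Xu (2016) find the order $\sigma^2\log n$ for maximum likelihood and $\sigma^2K$ for its convex relaxation. In the same model, the one-step bound of Anonymous (n.d., Theorem 2) is nontrivial only when $\Delta^2\gtrsim\sigma^2\sqrt{nK}$. Even et al. (2025) give the statistical and low-degree limits of bi-clustering up to logarithms. None of these results identifies the maximizers of the bilinear program.

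With $\kappa:=\sqrt2-1$, our main contributions are as follows.

- On pure noise, the optimal value is $(4\kappa+o(1))\sigma^2n\sqrt K$. We give a closed-form pair that attains it to leading order.
- For every checkerboard with $\Delta^2\ge(8\kappa+\epsilon)\sigma^2\sqrt K$, the relaxation is exact.
- For equidistant clusters the transition is all-or-nothing. As $\Delta^2$ falls through $8\kappa\sigma^2\sqrt K$, the squared Frobenius error of both membership matrices jumps from $0$ to $(1+1/\sqrt2+o(1))K$.
- The threshold for the truth to be a fixed point of the alternating algorithm is strictly smaller, namely $2\sigma^2\sqrt K$.

The proofs build on several known ideas. We split off the planted subspace as in Chen & Xu (2016). Our use of a scalar polynomial inequality follows the method of Delsarte et al. (1977), and Hermite expansions of inner-product kernel matrices are used by Cheng & Singer (2013). Our nets come from entrywise sampling (Achlioptas & McSherry, 2007) in the manner of Maurey's empirical method, and we chain a Gaussian chaos in operator norm as in Krahmer et al. (2014). The closest construction to ours is that of Guo et al. (2026), who evaluate a community detection SDP using a polynomial Gram matrix adjusted to meet the constraints.

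Section 2 describes the model and the relaxation. Section 3 constructs the pair that fits the noise, and Section 4 states the theorems. The proofs are in the appendices.

## 2 SDP relaxation for bi-clustering with many clusters

### 2.1 Model

We observe $X=M+N\in\mathbb R^{n\times n}$, where the $N_{ij}$ are independent $\mathcal N(0,\sigma^2)$. There are $K$ row clusters and $K$ column clusters, each of size $s=n/K$. After permuting indices, both partitions are $C_1,\dots,C_K$, and $M_{ij}=c_{k,l}$ on $C_k\times C_l$. The true membership matrices are
$$U^\star=V^\star=P:=\frac1s\sum_{k}\mathbf 1_{C_k}\mathbf 1_{C_k}^\top .$$

Throughout, $n\to\infty$ and, for every fixed $a>0$,
$$(\log n)^a\le K\le\sqrt n/(\log n)^a\quad\text{for large }n.\tag{1}$$
This includes $K\asymp n^\alpha$ for any $0<\alpha<1/2$. "With high probability" means with probability tending to one.

Let $\Delta$ be the smallest Euclidean distance between two rows of $M$, or two columns of $M$, that lie in different clusters. Let $\bar M$ be the constant matrix with the same average as $M$. Always $\|M-\bar M\|_{\mathsf F}^2\ge\frac n2(1-\frac1K)\Delta^2$. We call $M$ *equilateral* if
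$$\|M-\bar M\|_{\mathsf F}^2\le\tfrac n2\Delta^2+o(\sigma^2n\sqrt K).\tag{2}$$
Examples are $M=0$ and the diagonal checkerboard $c_{k,l}=c+c'\mathbf 1\{k=l\}$.

### 2.2 SDP relaxation

The program of Anonymous (n.d., equation 10) is
$$\max_{U,V\in\mathbb S}F(U,V):=\operatorname{Tr}(X^\top UXV),\qquad \mathbb S:=\{U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K\}.\tag{3}$$
Every $U\in\mathbb S$ is doubly stochastic, so $0\preceq U\preceq I$. We write the noise part of the objective as
$$Q(U,V):=\operatorname{Tr}(N^\top UNV).$$
This form is bilinear. It is nondecreasing in either argument, in the semidefinite order, when the other is positive semidefinite.

## 3 Construction: a feasible pair that fits the noise

Given $x_1,\dots,x_{n'}\in\mathbb R^d$ and $b\in(0,1)$, define
$$G_{ij}=\frac1{n'}\Big(\sqrt{1-b}+\sqrt b\,\frac{x_i^\top x_j}{\sqrt d}\Big)^2,\qquad w=\mathbf 1-\frac{G\mathbf 1}{\|G\mathbf 1\|_\infty},\qquad R_b=\frac{G}{\|G\mathbf 1\|_\infty}+\frac{ww^\top}{\mathbf 1^\top w}.$$
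The last term is omitted if $w=0$. The following property is proved in Appendix A.

**Property 1.** *The matrix $R_b$ is positive semidefinite and doubly stochastic. Suppose that $b$ is fixed, $d\asymp K$, $n'/n\to1$, and the $x_i$ are independent standard Gaussian vectors. Then, with high probability,*
$$\operatorname{Tr}R_b=(b+o(1))d,\qquad \sum_{i,j}(R_b)_{ij}\,x_i^\top x_j\ge\big(2\sqrt{b(1-b)}-o(1)\big)n\sqrt d .$$

Now make the first $d$ rows and the first $d$ columns into singleton clusters. Build $R_b^{\rm row}$ from the remaining rows of $N/\sigma$, restricted to the first $d$ columns, and build $R_b^{\rm col}$ symmetrically. Put
$$U^\circ=I_d\oplus R_b^{\rm row},\qquad V^\circ=I_d\oplus R_b^{\rm col}.$$

Both traces are $(1+b+o(1))d$. Choose $d=(1-o(1))K/(1+b)$ so that they are at most $K$ with high probability. Then take a convex combination of each matrix with $I$ to raise its trace to $K$. This makes the pair feasible and does not decrease $Q$.

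The two off-diagonal blocks of $N$ together contribute at least $(4\sqrt{b(1-b)/(1+b)}-o(1))\sigma^2n\sqrt K$, and the other two blocks contribute nonnegative amounts. The best choice is $b=\kappa$, for which $d\sim K/\sqrt2$ and
$$Q(U^\circ,V^\circ)\ge(4\kappa-o(1))\,\sigma^2n\sqrt K.\tag{4}$$

## 4 Theoretical properties

The three theorems below are proved in Appendix E.

### 4.1 Analysis of the case without signal: $X=N$

The pair $(U^\circ,V^\circ)$ uses only $O(nK)$ of the $n^2$ entries. Nevertheless, no feasible pair does better to leading order.

**Theorem 1.** *If $M=0$, then with high probability*
$$\max_{U,V\in\mathbb S}F(U,V)=(4\kappa+o(1))\,\sigma^2n\sqrt K,$$
*and at every maximizer both $\|U\|_{\mathsf F}^2$ and $\|V\|_{\mathsf F}^2$ equal $(1/\sqrt2+o(1))K$.*

**Remark 1.** A union bound shows that genuine partitions reach only $O(\sigma^2n\log K)$. Also, $\operatorname{Tr}(U-U^2)\sim(1-1/\sqrt2)K$ at every maximizer. Thus the identity $U^2=U$ behind the surrogate fails by a fixed fraction of the trace.

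### 4.2 Analysis of the case with signal: $X=M+N$

#### 4.2.1 One step from the truth

**Theorem 2.** *Fix $\epsilon>0$. The following statements, and their analogues for rows, hold with high probability.*

1. *If $\Delta^2\ge(2+\epsilon)\sigma^2\sqrt K$, then $V^\star$ is the unique maximizer of $F(U^\star,\cdot)$ on $\mathbb S$.*
2. *If $M$ is equilateral and $\Delta^2\le(2-\epsilon)\sigma^2\sqrt K$, then $V^\star$ is not a maximizer of $F(U^\star,\cdot)$.*

#### 4.2.2 Global maximizers

Our main result is the following.

**Theorem 3.** *Fix $\epsilon>0$. The following statements hold with high probability.*

1. *If $\Delta^2\ge(8\kappa+\epsilon)\sigma^2\sqrt K$, then $(U^\star,V^\star)$ is the unique maximizer of (3).*
2. *If $M$ is equilateral and $\Delta^2\le(8\kappa-\epsilon)\sigma^2\sqrt K$, then*
$$\max F-F(U^\star,V^\star)=\tfrac n2\big(8\kappa\sigma^2\sqrt K-\Delta^2\big)+o(\sigma^2n\sqrt K).$$
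*Moreover, every feasible pair within $o(\sigma^2n\sqrt K)$ of the maximum satisfies*
$$\langle U,U^\star\rangle=o(K),\qquad\|U\|_{\mathsf F}^2=\big(\tfrac1{\sqrt2}+o(1)\big)K,\qquad\|U-U^\star\|_{\mathsf F}^2=\big(1+\tfrac1{\sqrt2}+o(1)\big)K,$$
*and the same holds for $V$.*

**Remark 2.** Let $M$ be equilateral, and let $\Delta^2/(\sigma^2\sqrt K)$ be a constant strictly between $2$ and $8\kappa\approx3.31$. The alternating algorithm started at the truth stays there, yet every global maximizer has vanishing overlap with the truth. So a larger surrogate value, which Anonymous (n.d., Remark 4) reads as progress, need not indicate a better clustering when $K$ grows.

**Remark 3.** We do not claim that alternation from $V_0=I$ finds the global maximizer. For random block means, the low-degree bounds of Even et al. (2025) suggest that no polynomial-time method recovers the clusters at this scale.

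### 4.3 A uniform bound on the noise

The upper bounds rest on one inequality, which holds at every distance from the truth. For $V\in\mathbb S$, set
$$p_V:=\|V\|_{\mathsf F}^2/K,\qquad\ell_V:=n-s\langle V,P\rangle,\qquad\ell_V':=n-s\|PVP\|_{\mathsf F}^2 .$$
Here $p_V\le1$. The numbers $\ell_V$ and $\ell'_V$ are the total masses of $V$ and $(PVP)^2$ outside the diagonal blocks.

For $p\in[0,1]$ and $\lambda\ge0$, let $a_\lambda(p)$ be the nonnegative root of $a^2+\lambda pa=p$. Define
$$\beta(p):=\tfrac12\big(a_\kappa(p)+\kappa(1-p)\big),\qquad\Gamma(p,V):=\kappa(1+p-p_V)\,\ell_V+\beta(p)\,\ell'_V .$$
We have $a_\kappa(p)=\sqrt{p+\kappa^2p^2/4}-\kappa p/2$. Also, at $a=\kappa(1+p)$ the polynomial $a^2+\kappa pa-p$ equals $\kappa^2(1-\sqrt2p)^2$. Therefore
$$0\le\sqrt p-a_\kappa(p)\le\kappa/2,\qquad0\le\beta(p)\le\kappa,\qquad\beta(p)=\kappa\iff p=1/\sqrt2 .\tag{5}$$

**Proposition 1.** *Fix $\epsilon>0$. With high probability, all $U,V\in\mathbb S$ satisfy*
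$$Q(U,V)-Q(P,P)\le\sigma^2\sqrt K\,\big[\Gamma(p_U,V)+\Gamma(p_V,U)+\epsilon(\ell_U+\ell_V)\big].$$

Appendix C bounds the noise when one matrix is deterministic. Appendix D then shows that the bilinear problem splits into two such one-sided problems, up to a lower-order error.

## 5 Conclusion

The bilinear SDP has an explicit way to fit noise: singleton clusters on each side supply features for a quadratic kernel on the other side. This strategy is optimal to leading order, and its value sets the exact threshold at which an equilateral checkerboard becomes the maximizer. Our results are asymptotic and assume square, balanced, Gaussian data. They do not cover the critical window or values of $K$ outside (1).

## References

D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under review, n.d.

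S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 67(6), 2021.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.*, 17, 2016.

X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2(4), 2013.

P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 6, 1977.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

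C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1, 2019.

S. Guo, E. X. Fang, and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67(11), 2014.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1), 2007.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

## A Proof of Property 1

The Schur product theorem gives $G\succeq0$. Clearly $G\ge0$, $w\ge0$ and $R_b\mathbf 1=\mathbf 1$. The rank-one correction has trace at most one.

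Let $\bar x$ and $\hat\Sigma$ be the empirical mean and second moment matrix of the $x_i$. By (1), with high probability $\|\bar x\|=o(1)$, $\|\hat\Sigma-I\|_2=o(1)$, and $\|x_i\|^2=(1+o(1))d$ uniformly in $i$. Hence $\operatorname{Tr}G=(b+o(1))d$ and
$$(G\mathbf 1)_i=1-b+2\sqrt{b(1-b)}\,\frac{x_i^\top\bar x}{\sqrt d}+b\,\frac{x_i^\top\hat\Sigma x_i}{d}=1+o(1).$$

Put $t_{ij}=x_i^\top x_j/\sqrt d$. By positive semidefiniteness, $\sum t_{ij}$, $\sum t_{ij}^3$ and $\sum w_iw_jt_{ij}$ are nonnegative. Also $\sum t_{ij}^2=n'^2\|\hat\Sigma\|_{\mathsf F}^2/d=(1+o(1))n^2$. Expanding the square in $\sum G_{ij}t_{ij}$ proves the last claim. ∎

## B Preliminary lemmas

From now on $\sigma=1$. We write $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$, and the product $\circ$, are entrywise.

The symbol $\Lambda$ denotes a fixed power of $\log n$ that may change from line to line. By (1), $\Lambda=K^{o(1)}$, $\Lambda K=o(s)$ and $\Lambda\sqrt n=o(s)$. All error terms are uniform over the matrices under discussion.

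We use the following standard facts.

- **(T1)** A polynomial $f$ of bounded degree in independent standard Gaussians satisfies $|f|\le\Lambda\|f\|_{L^2}$ with probability at least $1-n^{-10}$ (Janson, 1997, Theorem 6.7).
- **(T2)** Let $v_i$ be independent vectors of dimension $n^{O(1)}$ with $\|v_i\|^2\le R$. With probability at least $1-n^{-10}$,
$$\Big\|\sum v_iv_i^\top\Big\|_2\le(1+o(1))\Big\|\sum\mathbb Ev_iv_i^\top\Big\|_2+\Lambda R$$
(Tropp, 2015, Chapter 5). When the length bound comes from (T1), we apply this to the truncated vectors. Truncation only decreases the second moment matrices.
- **(T3)** For fixed symmetric $S,S'$, with probability at least $1-2e^{-x}$,
$$|Q(S,S')|\le|\operatorname{Tr}S\operatorname{Tr}S'|+O\big(\|S\|_{\mathsf F}\|S'\|_{\mathsf F}\sqrt x+\|S\|_2\|S'\|_2\,x\big)$$
(Rudelson & Vershynin, 2013, applied to $S'\otimes S$).
- **(T4)** A function of $N$ that is 1-Lipschitz in Frobenius norm exceeds its median by more than $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Chapter 10).

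With high probability we also have $\|N\|_2\le3\sqrt n$ and $\|N\|_{\max}\le\Lambda$. On this event, for all symmetric $S,S'$,
$$|Q(S,S')|\le\Lambda\|S\|_1\|S'\|_1,\qquad|Q(S,S')|,\ |Q(S',S)|\le9n\|S\|_2\|S'\|_*.\tag{6}$$

For $V\in\mathbb S$, write $V=P+B_V+A_V$, where $A_V:=(I-P)V(I-P)$. Note that $0\preceq A_V\preceq I$.

**Lemma 1.** *For every $V\in\mathbb S$:*

*(a) $\operatorname{Tr}A_V=\ell_V/s$ and $\|V-P\|_{\mathsf F}^2+K(1-p_V)=2\ell_V/s$.*

*(b) $\max(\ell_V,\,2\ell_V-\ell_V^2/s)\le\ell'_V\le\min(n,2\ell_V)$.*

*(c) $|\langle H,B_V\rangle|\le6\ell_V\|HP\|_{\max}$ for every symmetric $H$.*

*(d) Both $A_V$ and $V-P$ have $\|\cdot\|_1\le14\ell_V$ and absolute row sums at most $4$.*

*Proof.* Part (a) follows from $\langle V,P\rangle=K-\ell_V/s$.

Let $\alpha_k\in[0,1]$ be the eigenvalues of $PVP$ on the range of $P$. Then $\ell_V=s\sum(1-\alpha_k)$ and $\ell_V'=s\sum(1-\alpha_k^2)$, which gives (b).

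Put $E=(V-P)P$. Its entries are nonpositive on the diagonal blocks and nonnegative elsewhere, and its rows sum to zero. Thus $\|E\|_1=2\ell_V$. Since $E=EP$ and $B_V=E+E^\top-PE$, we obtain (c) and $\|B_V\|_1\le6\ell_V$.

Outside the diagonal blocks, the absolute entries of $A_V$ therefore sum to at most $7\ell_V$. Inside them, positive semidefiniteness bounds the sum by $s\operatorname{Tr}A_V=\ell_V$. Finally, $I-P$ has absolute row sums at most $2$. This proves (d). ∎

Call a symmetric $H$ *negligible* if $\|H\|_2=o(s)$ and $\|HP\|_{\max}=o(1)$. By (a) and (c), a negligible $H$ satisfies $\langle H,V-P\rangle=o(\ell_V)$ for all $V\in\mathbb S$.

For an integer $1\le\ell\le n$, let $\mathcal M_\ell$ be the set of symmetric matrices with $\|S\|_1\le14\ell$ and absolute row sums at most $4$.

**Lemma 2.** *For $0<\xi\le1$ there is a family $\mathcal F_{\ell,\xi}$ of at most $\exp(\Lambda\ell/\xi^2)$ symmetric matrices, each with $\|\cdot\|_1\le14\ell$ and absolute row sums at most $5$, with the following property. For every $S\in\mathcal M_\ell$ there is a random $\tilde S\in\mathcal F_{\ell,\xi}$ such that*
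$$\|\tilde S-S\|_2\le\xi\ \text{ always},\qquad\|\mathbb E\tilde S-S\|_1\le n^{-8}.$$
*In particular, every subset of $\mathcal M_\ell$ contains an operator-norm $\xi$-net of size at most $\exp(\Lambda\ell/\xi^2)$.*

*Proof.* Let $q=\lceil C\xi^{-2}\log n\rceil$ with $C$ large. Let $\tilde S$ be the sum of $14\ell q$ independent copies of a random matrix that equals
$$\frac{\operatorname{sgn}(S_{ij})}{2q}\,(e_ie_j^\top+e_je_i^\top)$$
with probability $|S_{ij}|/(14\ell)$ for each ordered pair $(i,j)$, and is zero otherwise. Then $\mathbb E\tilde S=S$ and $\|\tilde S\|_1\le14\ell$. Over all $S$, the sum takes at most $(2n^2+1)^{14\ell q}$ values.

The summands have norm at most $1/q$, and the sum of their expected squares is at most $4I/q$. The matrix Bernstein inequality (Tropp, 2015, Chapter 6) gives
$$\mathbb P(\|\tilde S-S\|_2>\xi)\le2ne^{-q\xi^2/10}.$$
By the scalar Bernstein inequality, some absolute row sum exceeds $5$ with probability at most $ne^{-q/10}$. Condition on the absence of both failures. For large $C$ this changes the mean by at most $n^{-8}$ in $\|\cdot\|_1$.

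For the last claim, use radius $\xi/2$ and pick one point of the subset in each ball that meets it. ∎

We fix the coarse scale $\eta:=K^{-1/10}$. At this scale the families and nets have size at most $\exp(\ell K^{1/4})$.

## C The noise when one matrix is fixed

Let $\mathrm{He}_r$ denote the monic Hermite polynomials for $\mathcal N(0,p)$. Thus $\mathrm{He}_1(t)=t$ and $\mathrm{He}_2(t)=t^2-p$.

**Lemma 3.** *For $p\in(0,1]$, $\lambda\ge0$ and $\epsilon>0$, there is a finite linear combination $\psi_\lambda$ of $\mathrm{He}_3,\mathrm{He}_4,\dots$ such that*
$$t\le a_\lambda(p)+\epsilon+\tfrac\lambda2\mathrm{He}_2(t)+\psi_\lambda(t)\qquad\text{for all }t\in\mathbb R.\tag{7}$$

*Proof.* Let $Z\sim\mathcal N(0,p)$. As $g$ ranges over nonnegative polynomials, the vectors $(\mathbb Eg(Z),\mathbb EZg(Z),\mathbb EZ^2g(Z))$ form a convex cone. Polynomials are dense in Gaussian $L^2$, so their squares are dense among nonnegative integrable functions.

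To control all three moments, fix $z$ and choose a nonnegative polynomial density $g$ that minimizes $\mathbb E(Z-z)^2g(Z)$ up to an arbitrarily small error. The infimum is zero. Indeed, polynomials are also dense in $L^2$ for the Gaussian measure weighted by $1+t^2$, since that measure has exponential moments. We can therefore approximate the square root of a density concentrated near $z$. Hence the closure of the cone contains $(1,z,z^2)$ for every $z$.

A convex set in $\mathbb R^3$ contains the interior of its closure. So the cone contains every $(m_0,m_1,m_2)$ with $m_0>0$ and $m_0m_2>m_1^2$. Take
$$m_0=a_\lambda(p)+\epsilon,\qquad m_1=-p,\qquad m_2=pm_0+\lambda p^2.$$
Then $m_0m_2-m_1^2=p(m_0^2+\lambda pm_0-p)>0$. The corresponding $g\ge0$ has Hermite expansion $m_0-\mathrm{He}_1+\frac\lambda2\mathrm{He}_2+\psi_\lambda$. ∎

Fix a deterministic $T$ with $0\preceq T\preceq I$, $\operatorname{Tr}T\le6K$ and $p:=\|T\|_{\mathsf F}^2/K\in(0,1]$. Let $x_j$ be the columns of $N$, and put $t_{ij}=x_i^\top Tx_j/\sqrt K$. Then $Q(T,S)=\sqrt K\sum S_{ij}t_{ij}$. By rotation invariance of the $x_j$, we may take $T=\operatorname{diag}(\mu)$.

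Let $h_\alpha$ be the orthonormal multivariate Hermite polynomials for $\mathcal N(0,I_n)$. For multi-indices with $|\alpha|=r$, set
$$\omega_\alpha=r!\,K^{-r/2}\mu^\alpha,\qquad\Phi_r(x)=\big(\sqrt{\omega_\alpha}\,h_\alpha(x)\big)_{|\alpha|=r}.$$
Let $W_r$ be the matrix with zero diagonal and off-diagonal entries $\Phi_r(x_i)^\top\Phi_r(x_j)$. In particular, $(W_1)_{ij}=t_{ij}$ for $i\ne j$.

**Lemma 4.** *For each fixed $r\ge1$, with high probability:*

*(a) $\max_{i\ne j}|\mathrm{He}_r(t_{ij})-(W_r)_{ij}|=o(1)$, $\ \|W_rP\|_{\max}=o(1)$, and $\max_it_{ii}\le\Lambda\sqrt K$.*

*(b) $\|W_r\|_2\le\Lambda(nK^{-r/2}+\sqrt n)$, and every block $C_k\times C_l$ of $W_r$ has norm at most $\Lambda sK^{-1/2}$.*

*Proof.* (a) Let $i\neq j$. The variable $t_{ij}$ has variance $p$, its odd cumulants vanish, and its higher even cumulants are $O(1/K)$. Therefore $\mathbb E\,\mathrm{He}_r(t_{ij})^2=r!p^r+O(1/K)$.

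The multinomial expansion of $t_{ij}^r$ shows that $(W_r)_{ij}$ is the orthogonal projection of $\mathrm{He}_r(t_{ij})$ onto the Gaussian chaos of order $2r$. Moreover,
$$\mathbb E(W_r)_{ij}^2=\sum_\alpha\omega_\alpha^2\ge r!\,K^{-r}\sum_\alpha\frac{r!}{\alpha!}\mu^{2\alpha}=r!\,p^r .$$
By Pythagoras, the difference has squared $L^2$ norm $O(1/K)$, and $\sum\omega_\alpha^2=O(1)$.

Each entry of $W_rP$ is an average of orthogonal terms, with $L^2$ norm $O(s^{-1/2})$. Also $\|t_{ii}\|_{L^2}=O(\sqrt K)$. Now apply (T1).

(b) Let $I,J$ be fixed disjoint index sets of size at most $m$. The vectors $z_j=(\omega_\alpha h_\alpha(x_j))_\alpha$ satisfy $\|\mathbb Ez_jz_j^\top\|_2=O(K^{-r})$, and $\|z_j\|^2\le\Lambda$ by (T1). By (T2), their Gram matrix over $J$ has norm at most $\Lambda(mK^{-r}+1)$.

Conditionally on $(x_j)_{j\in J}$, the rows of $(W_r)_{I\times J}$ are independent, and this Gram matrix is their second moment matrix. Their squared lengths are at most $\Lambda m$ by (T1). A second application of (T2) gives
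$$\|(W_r)_{I\times J}\|_2\le\Lambda(mK^{-r/2}+\sqrt m).$$

By repeatedly halving the index set, a principal submatrix of $W_r$ is a sum of $O(\log n)$ block diagonal matrices. Each block consists of one such rectangle and its transpose. So the same bound holds for fixed principal submatrices. Take $m=n$ and $m=s$, use $\sqrt s\le sK^{-1/2}$, and apply a union bound. ∎

**Lemma 5.** *Fix $\epsilon>0$ and a deterministic $T$ with $0\preceq T\preceq I$, $\operatorname{Tr}T\le4K$ and $p=\|T\|_{\mathsf F}^2/K\le1$.*

*(a) With high probability, $Q(T,A_V)\le(1+\epsilon)\sqrt K\,\ell_V$ for all $V\in\mathbb S$.*

*(b) For large $n$ and each integer $1\le\ell\le n$, with probability at least $1-\exp(-\ell K^{1/3})$,*
$$Q(T,A_V)\le\sqrt K\,\big(\Gamma(p,V)+\epsilon\ell\big)\qquad\text{for all }V\in\mathbb S\text{ with }\ell_V\le\ell .$$

*Proof.* It suffices to prove the claims with $O(\epsilon)$ in place of $\epsilon$.

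Since $Q(T,A_V)$ is nondecreasing in $T$, we may raise eigenvalues of $T$ toward $1$, one at a time, until $p$ lies in a fixed fine grid in $(0,1]$. The trace stays below $6K$. By Lemma 1(b) and continuity of $\beta$, the value of $\Gamma$ changes by at most $\epsilon\ell_V$. The polynomials in (7), for $\lambda\in\{0,\kappa\}$, now come from a finite list that depends only on $\epsilon$. In Steps 1–3 we work on the event of Lemma 4 for all degrees involved.

**Step 1: light pairs.** Let $\rho_{kl}=s^{-1}\sum_{C_k\times C_l}V_{ij}$, which defines a symmetric doubly stochastic matrix. Call the block $(k,l)$, and the pairs $(i,j)$ in it, *light* if $k\ne l$ and $\rho_{kl}\le K^{-1/4}$. Call them *heavy* otherwise.

Let $\phi_k=\sum_{l:(k,l)\text{ light}}\rho_{kl}$. Since
$$\|PVP\|_{\mathsf F}^2=\sum_{k,l}\rho_{kl}^2\le\sum_k(1-\phi_k)^2+K^{-1/4}\sum_k\phi_k,$$
we have
$$s\sum_k\phi_k\le\ell_V,\qquad s\sum_k(2\phi_k-\phi_k^2)\le\ell'_V+o(\ell_V).\tag{8}$$

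Let $u\in[0,1]^n$ be any vector that is constant on clusters. Each block row has at most $1+K^{1/4}$ heavy blocks. By Lemma 4, the restriction of $uu^\top\circ W_r$ to the heavy blocks has norm at most $\Lambda sK^{-1/4}$ and is negligible. Since $P$ vanishes on light pairs,
$$\sum_{\rm light}V_{ij}u_iu_j\mathrm{He}_r(t_{ij})=\langle uu^\top\circ W_r,V-P\rangle+o(\ell_V).\tag{9}$$

For $r\ge3$, the whole matrix $uu^\top\circ W_r$ is negligible, so both sides of (9) are $o(\ell_V)$.

For $r=1$ and $u=\mathbf 1$, we use $\langle W_1,B_V\rangle=o(\ell_V)$ and $\sum_i(A_V)_{ii}t_{ii}\le\Lambda\sqrt K\ell_V/s$ to obtain
$$Q(T,A_V)/\sqrt K=\sum_{\rm light}V_{ij}t_{ij}+o(\ell_V).\tag{10}$$
Sum (7) with $\lambda=0$ over the light pairs, with weights $V_{ij}\ge0$. Since $a_0(p)=\sqrt p\le1$, this proves (a).

**Step 2: mixing two inequalities.** Suppose $\ell_V\le\ell$, and take $u_i=\lfloor s\phi_k\rfloor/s$ for $i\in C_k$. On a light pair, use (7) with $\lambda=\kappa$ and weight $V_{ij}u_iu_j$, and with $\lambda=0$ and weight $V_{ij}(1-u_iu_j)$.

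We have $1-u_iu_j\le(1-u_i)+(1-u_j)$ and $2(\sqrt p-a_\kappa(p))\le\kappa$. Hence (9) and (10) give
$$\frac{Q(T,A_V)}{\sqrt K}\le s\sum_k\big[a_\kappa(p)\phi_k+\kappa\phi_k(1-\phi_k)\big]+\frac\kappa2\langle uu^\top\circ W_2,V-P\rangle+(\epsilon+o(1))\ell.\tag{11}$$

**Step 3: the quadratic term.** By Lemmas 1 and 2, the set $\{V\in\mathbb S:\ell_V\le\ell\}$ contains an $\eta$-net of size at most $\exp(\ell K^{1/4})$. Divide this set into *cells* according to a nearest net point $\bar V$ and the vector $u$. Since $\sum_k\lfloor s\phi_k\rfloor\le\ell$, there are at most $(K+1)^\ell$ choices of $u$. So there are at most $\exp(2\ell K^{1/4})$ cells, and they do not depend on $N$.

Fix one cell, and let $Y$ be the matrix with columns $u_i\Phi_2(x_i)$. We have $\mathbb E\Phi_2=0$, $\mathbb E\Phi_2\Phi_2^\top\preceq2I/K$ and $\mathbb E\|\Phi_2\|^2=O(K)$. Also $\|u\|^2\le s\sum\phi_k\le\ell$. By (T1) and (T2), with high probability,
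$$\|Y\|_2^2\le(2+o(1))\|u\|^2/K+\Lambda K.\tag{12}$$

By Lemma 1(a), $\|\operatorname{diag}(u)\bar V\|_{\mathsf F}^2\le2\|u\|^2/s+2\|\bar V-P\|_{\mathsf F}^2\le6\ell/s$. Thus $\mathbb E\|Y\bar V\|_{\mathsf F}^2=O(K\ell/s)$, and Markov's inequality gives $\|Y\bar V\|_{\mathsf F}^2=o(\ell)$ with high probability.

For every $V$ in the cell, $\|V-\bar V\|_{\mathsf F}^2\le\min(2\eta K,8\ell/s)$. Together with (12), this yields $\|Y(V-\bar V)\|_{\mathsf F}^2=o(\ell)$, and hence $\|YV\|_{\mathsf F}^2=o(\ell)$.

The matrix $V-V^2$ is positive semidefinite with trace $K(1-p_V)\le2\ell/s$. Therefore
$$\langle Y^\top Y,V\rangle=\langle Y^\top Y,V-V^2\rangle+\|YV\|_{\mathsf F}^2\le2(1-p_V)\|u\|^2+o(\ell).$$
Now $Y^\top Y-uu^\top\circ W_2$ is diagonal and nonnegative, and $|\langle uu^\top\circ W_2,P\rangle|\le\|u\|^2\|W_2P\|_{\max}=o(\ell)$. Consequently,
$$\langle uu^\top\circ W_2,V-P\rangle\le2(1-p_V)\,s\sum_k\phi_k+o(\ell).$$

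Insert this into (11). Using $a_\kappa(p)+\kappa=2\beta(p)+\kappa p$, the bound $\beta\le\kappa$, and (8), we get
$$\frac{Q(T,A_V)}{\sqrt K}\le s\sum_k\big[\kappa(1+p-p_V)\phi_k+\beta(p)(2\phi_k-\phi_k^2)\big]+(\epsilon+o(1))\ell\le\Gamma(p,V)+2\epsilon\ell .$$
For each fixed cell, this holds for all $V$ in the cell with probability $1-o(1)$.

**Step 4: all cells at once.** For a fixed cell, consider
$$\sup_{V\text{ in the cell}}\Big[\|T^{1/2}NA_V^{1/2}\|_{\mathsf F}-K^{1/4}\big(\Gamma(p,V)+2\epsilon\ell\big)^{1/2}\Big].$$
This is a 1-Lipschitz function of $N$, and its median is at most zero by Step 3. By (T4), it exceeds $2(\ell K^{1/3})^{1/2}$ with probability at most $\exp(-2\ell K^{1/3})$.

Take a union bound over the cells and square. Since $\Gamma=O(\ell)$, the additional error in $Q(T,A_V)$ is $O(\ell K^{5/12})=o(\ell\sqrt K)$. This proves (b). ∎

## D Proof of Proposition 1

Again it suffices to obtain $O(\epsilon)$ in place of $\epsilon$. We use every estimate for both $N$ and $N^\top$.

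The entries of $N^\top PNP$ have $L^2$ norm $O(\sqrt{K/s})$. By (T1) and Lemma 1(c), with high probability,
$$|Q(P,B_V)|\le\Lambda\ell_V,\qquad|Q(B_U,P)|\le\Lambda\ell_U\qquad\text{for all }U,V\in\mathbb S.\tag{13}$$

First suppose that $\max(\ell_U,\ell_V)\le1$. Then $|Q(U-P,V-P)|\le\Lambda\ell_U\ell_V$ by (6). Combining this with (13) and Lemma 5(a) for $T=P$ gives
$$Q(U,V)-Q(P,P)\le(1+2\epsilon)\sqrt K(\ell_U+\ell_V).$$
By Lemma 1, $p_U,p_V=1-o(1)$ and $\ell'_V\ge(2-o(1))\ell_V$. So (5) gives
$$\Gamma(p_U,V)\ge(\kappa+a_\kappa(1)-o(1))\ell_V\ge\ell_V.$$
The same holds with $U$ and $V$ exchanged, which settles this case.

Otherwise, let $\ell=\lceil\max(\ell_U,\ell_V)\rceil\le2(\ell_U+\ell_V)$. For each value of $\ell$, the estimates below fail with probability at most $\exp(-K^{1/6})$. They therefore hold for all $\ell\le n$ simultaneously.

**Step 1: the fine parts do not interact.** Let $\eta_j=2^{-j}\eta$ for $0\le j\le J$, where $J$ is the first index with $\eta_J\le1/(\sqrt K\log n)$. Let $\pi_j$ map $\{A_V:\ell_V\le\ell\}$ to a nearest point of an $\eta_j$-net from Lemma 2. Write $\bar A=\pi_0A$. We claim that, uniformly,
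$$Q(A_U-\bar A_U,\,A_V-\bar A_V)=o(\ell\sqrt K).\tag{14}$$

An increment $S_j=\pi_jA-\pi_{j-1}A$ satisfies $\|S_j\|_2\le3\eta_j$, $|\operatorname{Tr}S_j|\le\ell/s$ and $\|S_j\|_{\mathsf F}^2\le4\ell/s$. For $j\le k$, there are at most $\exp(\Lambda\ell/\eta_k^2)$ pairs of increments $(S_j,S_k')$. By (T3) and a union bound, all of them satisfy
$$|Q(S_j,S_k')|\le\Lambda\Big(\frac{\ell^2}{s^2}+\frac{\ell^{3/2}}{s\eta_k}+\frac{\ell\eta_j}{\eta_k}\Big)\le\Lambda\,\ell\sqrt K\Big(\frac{\sqrt n}s+\eta\Big).$$
The case $j>k$ is symmetric. The sum over the $O(\log^2n)$ pairs of levels is $o(\ell\sqrt K)$.

Two remainders are left:
$$Q(A_U-\pi_JA_U,\,A_V-\bar A_V)\qquad\text{and}\qquad Q(\pi_JA_U-\bar A_U,\,A_V-\pi_JA_V).$$
By (6), each has absolute value at most $9n\eta_J\cdot2\ell/s=o(\ell\sqrt K)$. This proves (14).

**Step 2: the low-rank parts.** For symmetric $S$, put $\mathcal B(S)=SP+PS(I-P)$, so that $B_U=\mathcal B(U-P)$. Apply Lemma 2 at scale $\eta$ to $U-P$, and let $\tilde B_U$ be the image of the resulting random matrix under $\mathcal B$. Define $\tilde B_V$ independently in the same way. By (6), replacing $B_U$ or $B_V$ by the mean of its random version changes each term below by $o(1)$.

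For $S\in\mathcal F_{\ell,\eta}$, we have $\|SP\|_{\mathsf F}^2\le\|SP\|_1\|SP\|_{\max}\le70\ell/s$. Hence $\mathcal B(S)$ has operator norm $O(1)$, and its trace and squared Frobenius norm are $O(\ell/s)$.

Apply (T3) with $x=3\ell K^{1/4}$ and a union bound. This gives $Q(\mathcal B(S),\mathcal B(S'))=o(\ell\sqrt K)$ for all $S,S'\in\mathcal F_{\ell,\eta}$. Averaging yields $Q(B_U,B_V)=o(\ell\sqrt K)$.

Now expand $Q(U,V)$. Using this estimate, (13), (14) and $Q(\bar A_U,\bar A_V)\ge0$, we obtain
$$Q(U,V)-Q(P,P)\le Q(P+B_U+\bar A_U,\,A_V)+Q(A_U,\,P+B_V+\bar A_V)+o(\ell\sqrt K).\tag{15}$$

**Step 3: reduction to Lemma 5.** By averaging, some realization $T_0=P+\tilde B_U+\bar A_U$ satisfies
$$Q(P+B_U+\bar A_U,A_V)\le Q(T_0,A_V)+o(1).$$
The matrix $\tilde B_U-B_U$ has rank at most $2K$ and norm at most $2\eta$. Hence $\|T_0-U\|_2\le3\eta$ and $\|T_0-U\|_*\le3K$, so $\|T_0-U\|_{\mathsf F}\le3\sqrt{\eta K}$.

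Let $T$ be the positive semidefinite part of $T_0$, divided by $1+3\sqrt\eta$. Then $T$ satisfies the three norm and trace conditions of Lemma 5, and
$$\|T\|_{\mathsf F}^2/K=p_U+o(1),\qquad Q(T_0,A_V)\le(1+3\sqrt\eta)\,Q(T,A_V).$$

The matrix $T$ belongs to a deterministic family of size at most $\exp(2\ell K^{1/4})$. By a union bound, Lemma 5(b) holds for the whole family. The first term on the right of (15) is therefore at most $\sqrt K(\Gamma(p_U,V)+2\epsilon\ell)$. The second term is bounded in the same way. ∎

## E Proofs of Theorems 1–3

Define
$$D(U,V):=\langle M,M-UMV\rangle,\qquad L(U,V):=(1+p_V-p_U)\ell_U+(1+p_U-p_V)\ell_V+\ell_U'+\ell_V'.$$
By Lemma 1, $\ell_U+\ell_V\le L\le4n$, and $L=0$ only at $(P,P)$.

**Lemma 6.** *For all $U,V\in\mathbb S$,*
$$\tfrac18\Delta^2L(U,V)\le D(U,V)\le\|M-\bar M\|_{\mathsf F}^2,\qquad D(P,V)\ge\tfrac12\Delta^2\ell_V .$$
*With high probability, uniformly in $U,V\in\mathbb S$,*
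$$F(U,V)-F(P,P)=Q(U,V)-Q(P,P)-(1+o(1))D(U,V)+o(\sqrt K)(\ell_U+\ell_V).\tag{16}$$

*Proof.* Replacing $M$ by $M-\bar M$ does not change $D$, and the map $Z\mapsto UZV$ is positive semidefinite. This gives the upper bound.

For a symmetric doubly stochastic $S$, with $M_i$ denoting the rows of $M$,
$$\langle M,(I-S)M\rangle=\frac12\sum_{i,j}S_{ij}\|M_i-M_j\|^2\ge\frac{\Delta^2}2\big(n-s\langle S,P\rangle\big).\tag{17}$$
The same holds for columns, which gives the bound on $D(P,V)$.

Since $M=PMP$, we may replace $U,V$ in $D$ by $U_0=PUP$ and $V_0=PVP$. For $y,z\in[0,1]$ and $|x|\le1$,
$$4(1-yz)\ge(1+x)(1-y)+(1-x)(1-z)+(1-y^2)+(1-z^2),$$
because $yz\le\min(y,z)$ and $2yz\le y^2+z^2$. Left multiplication by $U_0$ commutes with right multiplication by $V_0$, so we may substitute these operators for $y$ and $z$. Take $x=p_V-p_U$ and apply (17) to $U_0$, $V_0$, $U_0^2$ and $V_0^2$. This gives $4D\ge\Delta^2L/2$.

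To prove (16), start from the identity
$$F(U,V)-F(P,P)=Q(U,V)-Q(P,P)-D+2\langle N,UMV-M\rangle.$$
For maps $f,g:[n]\to[n]$, let $M^{f,g}_{ij}=M_{f(i),g(j)}$, and let $h$ count the row and column indices sent to a different cluster. At most $(2nK)^h$ matrices arise for a given $h$. By a Gaussian union bound, with high probability all $f,g$ satisfy
$$|\langle N,M^{f,g}-M\rangle|\le C\|M^{f,g}-M\|_{\mathsf F}\sqrt{h\log n}.$$

Now draw $f(i)$ from row $i$ of $U$ and $g(j)$ from row $j$ of $V$, independently. Then $\mathbb EM^{f,g}=UMV$ and $\mathbb Eh=\ell_U+\ell_V$. Double stochasticity gives $\mathbb E\|M^{f,g}-M\|_{\mathsf F}^2=2D$. By Cauchy–Schwarz,
$$|\langle N,UMV-M\rangle|\le C\sqrt{2D(\ell_U+\ell_V)\log n}\le D/\log n+\Lambda(\ell_U+\ell_V).$$
This proves (16). ∎

We also note that $Q(P,P)$ has the $\chi^2_{K^2}$ distribution, so it is $o(n)$ with high probability.

*Proof of Theorem 3.* Let
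$$\mathcal R:=(\kappa-\beta(p_U))\ell_V'+(\kappa-\beta(p_V))\ell_U'\ge0,$$
so that $\Gamma(p_U,V)+\Gamma(p_V,U)=\kappa L-\mathcal R$. Apply Proposition 1, with its $\epsilon$ tending to zero sufficiently slowly, together with Lemma 6. Uniformly in $U,V\in\mathbb S$,
$$F(U,V)-F(P,P)\le\Big((\kappa+o(1))\sqrt K-(1-o(1))\frac{\Delta^2}8\Big)L-\sqrt K\,\mathcal R.\tag{18}$$

In part 1, the coefficient of $L$ is negative. Hence every pair other than $(P,P)$ has a strictly smaller objective value.

In part 2, put $\theta=\kappa\sqrt K-\Delta^2/8\ge\epsilon\sqrt K/8$. By (18), every pair has gain $F(U,V)-F(P,P)$ at most
$$\theta L-\sqrt K\,\mathcal R+o(n\sqrt K).$$
By (2), (4) and Lemma 6, the pair $(U^\circ,V^\circ)$ has gain at least $4n\theta-o(n\sqrt K)$. Since $L\le4n$, this proves the formula for the maximum.

It also shows that every pair within $o(n\sqrt K)$ of the maximum has $L=4n-o(n)$ and $\mathcal R=o(n)$. The first two terms of $L$ sum to at most $2n$, so both $\ell_U'$ and $\ell_V'$ equal $n-o(n)$. Thus $\|PUP\|_{\mathsf F}^2=o(K)$, and
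$$0\le\langle U,P\rangle\le\sqrt K\,\|PUP\|_{\mathsf F}=o(K).$$

Next, $\mathcal R=o(n)$ forces $\beta(p_U)\to\kappa$. By (5) and continuity, $p_U\to1/\sqrt2$. Expanding $\|U-P\|_{\mathsf F}^2$ gives the last formula. The same argument applies to $V$. ∎

*Proof of Theorem 1.* The matrix $M=0$ is equilateral with $\Delta=0$. Apply part 2 of Theorem 3 and use $F(P,P)=Q(P,P)=o(n)$. ∎

*Proof of Theorem 2.* Lemma 5(a) with $T=P$, together with (13) and Lemma 6, gives
$$F(P,V)-F(P,P)\le\Big((1+o(1))\sqrt K-(1-o(1))\frac{\Delta^2}2\Big)\ell_V .$$
This proves part 1.

For part 2, let $x_j\in\mathbb R^K$ be the coordinates of the $j$th column of $PN$ in an orthonormal basis of the range of $P$. Apply Property 1 with $d=K$ and $b=1/2$, and mix $R_{1/2}$ with $I$ to raise its trace to $K$. The resulting $V\in\mathbb S$ has $Q(P,V)\ge(1-o(1))n\sqrt K$. By (2) and Lemma 6,
$$F(P,V)-F(P,P)\ge n\big(\sqrt K-\Delta^2/2\big)-o(n\sqrt K)>0 .$$
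The statements for rows follow by transposition. ∎
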